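\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hc}{\mathsf{H}}
\newcommand{\dist}{\operatorname{dist}_{\mathcal G}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{\bf Lower bounds for approximations of optimal value functions\\
with exponentially decaying sensitivity}
\author{Claude}
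\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exponentially decaying sensitivity does not guarantee that an optimal value function can be approximated uniformly on a cube by a ReLU network of polynomial size. On the $D$-dimensional lattice, one undiscounted, translation-invariant problem with $s$ subsystems has such a decay and requires $\exp(\Theta(\log^{D+1}s))$ neurons for error one, whatever the depth and the weights. Separable approximation attains this order. For a discounted problem with decoupled linear dynamics, we prove the same bound for shallow networks whose weights are bounded by their size, and we show that the known separable error estimate on chains is sharp up to a polynomial factor in the order of separability. The examples are in discrete time, with nonconvex costs of any prescribed finite smoothness.
\end{abstract}

\section{INTRODUCTION}
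Many large control systems consist of small subsystems that interact along a graph. Their optimal value functions depend on too many variables to be stored on a grid, so one looks for structure that a neural network can exploit. Sperl, Saluzzi, Gr\"une, and Kalise \cite{SSGK} proposed decaying sensitivity as such a structure. If the mutual influence of two subsystems decreases with their distance, then the value function is close to a sum of functions on graph neighborhoods. Remark~6 in \cite{SSGK} concludes that exponential decay and slowly growing neighborhoods avoid the curse of dimensionality. For $s$ subsystems and a uniform error $\eps$ on a cube, the neighborhoods have a radius of order $L=\log(s/\eps)$. If a ball of radius $l$ contains $b(l)$ nodes, this leads to
\begin{equation}\label{eq:count}
\exp\big(CL\,b(CL)\big)
\end{equation}
neurons. Even on a chain, this count is quasi-polynomial rather than polynomial.

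Our main contribution is a proof that, under the decay assumption, nothing in \eqref{eq:count} can be improved except the constant $C$. We work on balls of large radius $R$ in an arbitrary infinite Cayley graph, for instance a chain, a lattice, or a regular tree, and with $e^{-R}\le\eps\le1$. On each such graph we construct two discrete-time problems whose sensitivities decay at a prescribed exponential rate. Their local data have any prescribed finite smoothness, are the same at every node, and depend neither on $s$ nor on $\eps$.

The first problem is undiscounted. Every ReLU network that approximates its value function has at least $\exp(cL\,b(cL))$ neurons, with no restriction on depth or weights (Theorem~\ref{thm:undisc}). At error one, this is $s^{c\log s}$ on a chain and $\exp(s^c)$ on a graph of exponential growth. The example relies on very slow modes that the control cannot influence.

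The second problem has no such modes. It is discounted, its stage cost is positive definite, and each subsystem can be steered anywhere in one step. Nevertheless, the same bound holds for shallow networks whose weights are bounded by their size (Theorem~\ref{thm:disc}). On a chain with decay rate $\rho$, its best approximation by functions of $d<s$ arbitrary variables, with any number of summands, has error $s\rho^d$ up to a polynomial factor in $d$. Thus the error estimate of \cite{SSGK} is sharp in both $s$ and $\rho$. For deep networks with at most exponentially large weights, the nonuniform exponential time hypothesis gives the order \eqref{eq:count} on lattices, at error one and for infinitely many $s$, up to a factor $\log\log s$ in the exponent. A hypothesis from complexity theory cannot be avoided here (Proposition~\ref{prop:np}).

The estimates of \cite{SSGK} were refined in \cite{SSKG}, where the error is bounded by a multiple of $\|x\|^2$ that does not depend on $s$. Our examples satisfy the decay assumptions of both papers, and Remark~\ref{rem:weighted} treats this weighted error. Sufficient conditions for spatial decay are given in \cite{Shin} for linear quadratic problems, in \cite{GS} for nonlinear problems around the zero solution, and in \cite{Qu} for reinforcement learning. Lower bounds for neural networks are known for Sobolev balls \cite{Yar}, for shallow networks and certain explicit functions \cite{Grohs}, and for networks of constant depth in decision problems with a long horizon \cite{Dong}. They do not concern interconnected problems with decaying sensitivity.

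The new step in this paper is to realize combinatorial decision problems in a continuously differentiable value function, using a smooth nearest-neighbor cost and keeping the decay on the whole state space. The other tools are classical. We use locally checkable proofs \cite{Goos}, the convexity of a gradient energy in the squared amplitude \cite{BBL}, the VC-dimension method \cite{Yar}, the parity and inner product arguments of \cite{MP} and \cite{Hajnal}, and the embedding of sparse formulas into graphs in the manner of \cite{Marx,MS}.

\paragraph*{Notation}
We write $[l]=\{1,\dots,l\}$, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_\Omega$ for the supremum norm on $\Omega$. For a $\mathcal C^1$-function $\phi$, let $\|\phi\|_*$ be the largest of $\sup|\phi|$, $\sup\|\nabla\phi\|$, and the Lipschitz constant of $\nabla\phi$. Adjacency is denoted by $\sim$, and sums over $z\sim z'$ run over ordered pairs. The constants $c,C>0$ may change from line to line. They depend only on the Cayley graph and on fixed parameters such as $\rho,\nu,\beta,K$, never on $R$ or $\eps$.

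Section~\ref{sec:prelim} fixes the setting and derives \eqref{eq:count}. Section~\ref{sec:enc} contains the construction shared by both problems, which are treated in Sections~\ref{sec:undisc} and~\ref{sec:disc}. Section~\ref{sec:ex} evaluates the bounds on specific graphs.

\section{Preliminaries}\label{sec:prelim}
\subsection{Optimal Control Problem}
Let $\Gamma$ be an infinite group with a symmetric set of $\Delta<\infty$ generators. Its Cayley graph joins $z$ to $za$ for every generator $a$, so left translations preserve adjacency. The reader may think of $\Gamma=\Z^D$. Let $B_l$ be the ball of radius $l$ around the identity and $b(l)=|B_l|$. Then $l<b(l)\le(\Delta+1)^l$. The subsystems are the nodes of the graph $\mathcal G$ induced on $\cV=B_R$, and $s=b(R)$. Node $j$ has a state $x_j$ of dimension one or two and a control $u_j\in\R^2$. We consider the optimal control problem (OCP)
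\begin{equation}\label{eq:ocp}
V(x)=\inf_u\sum_{t=0}^\infty\beta^t\sum_{j\in\cV}\ell_j(x(t),u(t)),\qquad
x_j(t+1)=f_j(x(t),u(t)),\quad x(0)=x\in\R^n,
\end{equation}
where $\beta\in(0,1]$, and $f_j$ and $\ell_j$ depend only on node $j$ and its neighbors. Up to a constant factor in the cost, this is the discrete-time problem of \cite{SSGK}.

We call the OCP \emph{translation-invariant} if $(f_j,\ell_j)$ is one fixed function of $(x_{ja},u_{ja})_{a\in B_1}$, independent of $j$ and $R$. States and controls outside $\cV$ are set to zero.

\subsection{Problem Formulation}
Fix a rate $\rho\in(0,1)$ and an integer $\nu\ge2$, and let $\Omega=[-1,1]^n$. Put $V_j(x)=V(x)-V(x^{j})$, where $x^j$ arises from $x$ by replacing $x_j$ with $0$.

\begin{assumption}\label{ass}
For every $R$, the function $V$ is $\mathcal C^1$ with $V(0)=0$, and its partial derivatives are bounded on $\Omega$ independently of $R$. For all $i\ne j$, all integers $l\ge0$, and all $x,x'\in\R^n$,
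\begin{align}
|V_j(x)-V_j(x')|&\le\rho^{l+1}\quad\text{if $x$ and $x'$ agree within distance $l$ of $j$},\tag{A1}\label{A1}\\
\|\partial V_j(x)/\partial x_i\|&\le\rho^{\dist(i,j)}\min\{1,\|x_j\|\}.\tag{A2}\label{A2}
\end{align}
\end{assumption}

Condition \eqref{A1} implies Assumption~1 of \cite{SSGK} with $\gamma(l)=\rho^l$. Condition \eqref{A2} implies both the hypothesis of \cite[Lemma~3]{SSGK} and the property in \cite[Definition~2.1]{SSKG}.

Order the nodes, and let $\Psi_l^j(x)$ be the value of $V_j$ after all substates that precede $j$, or have distance more than $l$ from $j$, are set to zero. A telescoping sum and \eqref{A1} give the estimate of \cite[Theorem~4]{SSGK} in the form
\begin{equation}\label{eq:source}
\Big\|V-\sum\nolimits_j\Psi_l^j\Big\|_\Omega\le s\rho^{l+1}.
\end{equation}

A \emph{ReLU network} is a directed acyclic graph in which every neuron applies $\max\{0,\cdot\}$ to an affine function of inputs and earlier neurons. The output neuron is affine. Biases count as weights, and a network is \emph{shallow} if it has one hidden layer. Whenever an accuracy $\eps$ occurs, we assume that $R$ exceeds a suitable constant and that
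\begin{equation}\label{eq:range}
e^{-R}\le\eps\le1,\qquad L:=\log(s/\eps).
\end{equation}
Then $L$ is large and $L\le CR$. The following routine consequence of \eqref{eq:source} is the benchmark for our lower bounds.

\begin{proposition}\label{prop:upper}
Under Assumption~\ref{ass} there is a shallow ReLU network $\Phi$ with $\|V-\Phi\|_\Omega\le\eps$ whose number of neurons and whose weights are bounded by $\exp(CL\,b(CL))$.
\end{proposition}
\begin{proof}
Choose $l\le CL$ with $s\rho^{l+1}\le\eps/2$. Each $\Psi_l^j$ depends on $d\le2\min\{s,b(l)\}$ variables, and its values and partial derivatives on $\Omega$ are bounded by $C$. Extend it by reflection to a $4$-periodic function. Its Fej\'er mean of order $q$ in each variable has error at most $Cdq^{-1/2}$, which is below $\eps/(4s)$ for some $q\le e^{CL}$. This mean is a sum of at most $(2q+1)^d$ terms $a\cos(w^\top x+a')$ with $|a|\le C$ and $\|w\|_1\le2qd$. Interpolate each cosine piecewise linearly with mesh $e^{-CLd}$. This adds an error of at most $\eps/(4s)$ and uses $e^{CLd}$ neurons, with weights of at most that order. Now sum over $j$.
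\end{proof}

\section{Encoding Local Programs in a Stage Cost}\label{sec:enc}
We let the controller run a nondeterministic computation whose steps can be checked by neighbors.

\begin{definition}
A \emph{program} consists of a finite connected set $Q\subset\Gamma$ with $|Q|\ge2$, a horizon $T\ge1$, finite alphabets $\Sigma_0,\dots,\Sigma_T$, and a rule for each $z\in Q$ and $t<T$. A \emph{configuration} at time $t$ is an element of $\Sigma_t^Q$. The rule is an arbitrary condition on the letters that two configurations $a$ and $a'$, at times $t$ and $t+1$, have at $z$ and its neighbors in $Q$. The step $(a,a')$ is \emph{legal} if it satisfies the rules of all $z$.

All configurations at time $T$ are \emph{winning}. An earlier configuration is winning if it has a legal step to a winning one, and \emph{losing} otherwise. Winning configurations at time $0$ are \emph{accepted}.
\end{definition}

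\begin{example}\label{ex:prog}
The following two programs with $T=1$ are standard locally checkable proofs, cf.\ \cite{Goos}.

(i) Let $S\subset\Sigma_0^Q$ be arbitrary and $\Sigma_1=\Sigma_0^Q$, so that each node guesses the whole configuration. Node $z$ requires that its guess $a'_z$ equals those of its neighbors, belongs to $S$, and has the entry $a_z$ at position $z$. The accepted set is $S$.

(ii) Let $h_z(a)\in\{0,1\}$ depend only on the letters at $z$ and its neighbors. Fix a rooted spanning tree of $Q$ and put $\Sigma_1=\{0,1\}$. Node $z$ requires that $a'_z$ is the sum modulo $2$ of $h_z(a)$ and the letters of $a'$ at its children. The root also requires $a_z'=0$. The program accepts $a$ if and only if $\sum_zh_z(a)$ is even.
\end{example}

Fix a sequence of programs $P_1,P_2,\dots$, with data $Q_k,T_k,\Sigma_{k,t}$. Set
\[
M_{k,t}=16k^2(T_k+1)|Q_k||\Sigma_{k,t}|,\qquad M_k=\max_tM_{k,t},\qquad
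\mu_k=2|Q_k|^2,\qquad\rho_k=\rho^{\operatorname{diam}Q_k},
\]
where the diameter is taken in the graph induced on $Q_k$.

We need a reward that vanishes as soon as a single node reports a violated rule. It should arise from optimizing a sum of smooth local terms, and it should not have the kinks that such an optimization usually creates. For $p\in\R^{Q_k}$ define
\[
F_k(p)=\max_{\lambda\in\R^{Q_k}}\Big\{\sum_z\big[(2-\mu_k+\mu_kp_z)\lambda_z^2-\lambda_z^4\big]-\mu_k\sum_{z\sim z'}(\lambda_z-\lambda_{z'})^2\Big\}.
\]
If $Z\subset Q_k$ is connected and $z_0\in Z$, then the Cauchy--Schwarz inequality along paths from $z_0$ gives
\begin{equation}\label{eq:poinc}
2\sum_{z\in Z}\lambda_z^2\le\mu_k\Big(\lambda_{z_0}^2+\sum_{z,z'\in Z,\ z\sim z'}(\lambda_z-\lambda_{z'})^2\Big).
\end{equation}

\begin{lemma}\label{lem:F}
The function $F_k$ is nonnegative, nondecreasing in each entry, and $\mathcal C^1$ with a $\mu_k^2$-Lipschitz gradient. Moreover, $F_k(\one)=|Q_k|$, and $F_k(p)=0$ whenever $p\in[0,1]^{Q_k}$ has a zero entry.
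\end{lemma}
\begin{proof}
Taking $\lambda=0$ gives $F_k\ge0$, and monotonicity is clear. For $p=\one$ the maximum is attained at $\lambda=\one$. If $p\in[0,1]^{Q_k}$ and $p_{z_0}=0$, then the quadratic part is nonpositive by \eqref{eq:poinc}.

Replacing each $\lambda_z$ by $|\lambda_z|$ does not decrease the objective. With $w_z=\lambda_z^2$, we therefore see that $F_k(p)$ is the convex conjugate of
\[
w\mapsto\|w\|^2+\mu_k\sum_{z\sim z'}(\sqrt{w_z}-\sqrt{w_{z'}})^2,\qquad w\ge0,
\]
evaluated at $(2-\mu_k)\one+\mu_kp$. Since $\sqrt{w_zw_{z'}}$ is concave, this function is $2$-strongly convex. Hence its conjugate has a $\frac12$-Lipschitz gradient \cite[Proposition~12.60]{RW}.
\end{proof}

Next we represent letters by real numbers. A \emph{symbol} is a tuple $\sigma=(k,t,z,\mathsf a)$ with $0\le t\le T_k$, $z\in Q_k$, and $\mathsf a\in\Sigma_{k,t}$. Assign to it an interval of length $4/M_{k,t}$ with center $\bar x_\sigma$. The total length is $\sum_k1/(4k^2)<1/2$, so we can take these intervals pairwise disjoint in $[1/2,1]$. This placement does not depend on the rules. Fix a smooth $\psi\colon\R\to[0,1]$ with support in $(-2,2)$ and $\psi=1$ on $[-1,1]$, and put
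\[
\chi_\sigma(\xi)=\psi\big(M_{k,t}(\xi-\bar x_\sigma)\big),\qquad
\pi_\sigma(\xi)=\psi\big(2M_{k,t}(\xi-\bar x_\sigma)\big).
\]
Note that $\chi_\sigma=1$ wherever $\pi_\sigma>0$.

A \emph{block} is a triple $I=(k,t,g)$ with $0\le t\le T_k$ and $g\in\Gamma$. We write $j\in I$ for $j\in gQ_k$, transport configurations and rules to $gQ_k$, and put $I^+=(k,t+1,g)$. In formulas involving $I$, the indices $k$ and $t$ are those of $I$. Let $\sigma(I,j,\mathsf a)=(k,t,g^{-1}j,\mathsf a)$. For $x,v\in\R^{\cV}$, $j\in I$, and a configuration $a$, define
\[
\chi_{I,j}=\sum_{\mathsf a}\chi_{\sigma(I,j,\mathsf a)}(x_j),\qquad
\omega_{I,a,j}(x)=\prod_{\substack{i\in I\\ i=j\text{ or }i\sim j}}\pi_{\sigma(I,i,a_i)}(x_i),\qquad
\pi_{I,j}=\sum_{(a,a')}\omega_{I,a,j}(x)\,\omega_{I^+,a',j}(v).
\]
The last sum runs over the pairs of local patterns that satisfy the rule of $j$ at time $t$, and it is empty for $t=T_k$. Each sum has at most one nonzero term, and $0\le\pi_{I,j}\le\chi_{I,j}\le1$.

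We say that $x$ \emph{shows} $a$ on $I$ if $\omega_{I,a,j}(x)>0$ for all $j\in I$. This forces $I\subset\cV$. A node and a symbol determine $g=jz^{-1}$, so for each $j$ at most one block has $\chi_{I,j}>0$. In particular, the blocks on which $x$ shows a configuration are disjoint.

Let $r_I\ge0$ depend only on $(k,t)$, with $r_I=0$ for $t=T_k$ and $r_I^2\le M_k^{-C_0}$. The constant $C_0$ will be taken large, and the exponents $C$ in the derivative bounds below do not depend on it. For a control $u_j=(v_j,\lambda_j)$ and parameters $\theta_j\in[0,1]$, define $r(x_j)=\sum_{I\ni j}r_I\chi_{I,j}$ and
\begin{equation}\label{eq:e}
e_j=\lambda_j^4+\sum_{I\ni j}r_I\Big[\big((\mu_k-2)\chi_{I,j}-\mu_k\theta_j\pi_{I,j}\big)\lambda_j^2
+\mu_k\sum_{i\in I,\ i\sim j}\chi_{I,i}\chi_{I,j}(\lambda_i-\lambda_j)^2\Big].
\end{equation}
This is a translation-invariant nearest-neighbor function. The coefficients contributed by $P_k$ consist of at most $M_k^C$ products of boundedly many bumps, so their derivatives up to order $\nu$ are at most $M_k^{C-C_0/2}$. Since $M_k\ge16k^2$, the functions $e_j$ and $r$ are $\mathcal C^\nu$ for large $C_0$. Moreover,
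\begin{equation}\label{eq:pos}
e_j+r(x_j)^2\ge(\lambda_j^2-r(x_j))^2,\qquad\text{and}\qquad e_j\ge0\ \text{ if }\theta_j=0.
\end{equation}

Put
\[
F_I(x,v,\theta)=F_k\big((\theta_j\pi_{I,j})_{j\in I}\big),\qquad
G_I(x,\theta)=\sum_{a\text{ winning at time }t}F_k\big((\theta_j\omega_{I,a,j}(x))_{j\in I}\big).
\]
By Lemma~\ref{lem:F}, the term of $a$ vanishes unless $x$ shows $a$ on $I$. The terms thus have pairwise disjoint closed supports, and their number does not enter the derivative bounds. Since $\nabla F_k(0)=0$, the chain rule gives, for $\theta_j\in[0,1]$,
\begin{equation}\label{eq:G}
0\le F_I\le|Q_k|,\qquad 0\le G_I\le|Q_k|,\qquad\|G_I\|_*\le M_{k,t}^C.
\end{equation}
Finally, define $v^*=v^*(x)$ as follows. On every block with $t<T_k$ on which $x$ shows a winning configuration, choose a legal step to a winning $a'$ and put $v_j^*=\bar x_{\sigma(I^+,j,a'_j)}$. Put $v_j^*=0$ elsewhere.

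\begin{lemma}\label{lem:gadget}
For all $x,v,\theta$ and all blocks $I$ with $t<T_k$, the following hold.
\begin{enumerate}
\item[(i)] $\min_\lambda\sum_{j\in\cV}e_j=-\sum_{I'}r_{I'}^2F_{I'}(x,v,\theta)$, where $I'$ runs over all blocks.
\item[(ii)] $F_I(x,v,\theta)\le G_I(x,\theta)$, unless $v$ shows a losing configuration on $I^+$.
\item[(iii)] $F_I(x,v^*,\theta)=G_I(x,\theta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The terms of a block $I$ in $\sum_je_j$ form a quadratic form in those $\lambda_j$ with $\chi_{I,j}>0$. These sets of nodes are disjoint, so we can minimize block by block. If $\chi_{I,j}=1$ for all $j\in I$, then scaling $\lambda$ by $\sqrt{r_I}$ shows that the minimum, including the quartic terms, is $-r_I^2F_I$.

Otherwise some node of $I$ has $\chi_{I,j}<1$. Every such node has $\pi_{I,j}=0$. Hence $F_I=0$, and the first term in the bracket of \eqref{eq:e} is nonnegative at these nodes. Let $Z$ be a connected component of the remaining nodes of $I$. As $Q_k$ is connected, some $j_0\in Z$ has a neighbor $i\in I$ with $\chi_{I,i}<1$, and so $\pi_{I,j_0}=0$. The coefficient in that first term is therefore $\mu_k-2$ at $j_0$ and at least $-2$ on the rest of $Z$. By \eqref{eq:poinc}, the quadratic form of $I$ is nonnegative, and the minimum is $0$.

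(ii) Suppose $F_I>0$. Then $\pi_{I,j}>0$ for all $j\in I$. Thus $x$ shows some $a$ on $I$, $v$ shows some $a'$ on $I^+$, and the step $(a,a')$ is legal. If $a'$ is winning, then so is $a$. The claim follows from $\pi_{I,j}\le\omega_{I,a,j}(x)$ and monotonicity.

(iii) If $x$ shows a winning $a$ on $I$, then $\pi_{I,j}=\omega_{I,a,j}(x)$ at $v=v^*$. Otherwise $G_I=0$, and (ii) applies because $v^*$ shows only winning configurations.
\end{proof}

The decay of sensitivity will follow from the next lemma.

\begin{lemma}\label{lem:decay}
Let $V=\sum_jV^0(x_j)-\sum_I\phi_I$, where $V^0$ is a fixed $\mathcal C^1$-function with $V^0(0)=0$. Suppose that $\phi_I$ depends only on the substates in $I$, vanishes at $0$, vanishes identically unless $I\subset\cV$, and satisfies $\|\phi_I\|_*\le\rho_k/M_{k,0}$. Then Assumption~\ref{ass} holds.
\end{lemma}
\begin{proof}
A node lies in $(T_k+1)|Q_k|\le M_{k,0}/(16k^2)$ blocks of $P_k$. Hence $\sum_{I\ni j}\|\phi_I\|_*/\rho_k\le1/4$. This gives $V\in\mathcal C^1$ and the bound on the partial derivatives.

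A block contributes to \eqref{A1} only if it lies in $\cV$ and contains both $j$ and a node at distance more than $l$ from $j$. Then $\rho_k\le\rho^{l+1}$, and the contribution is at most $4\|\phi_I\|_*$. A block contributes to \eqref{A2} only if it lies in $\cV$ and contains $i$ and $j$. Then $\rho_k\le\rho^{\dist(i,j)}$, and the contribution is at most $\|\phi_I\|_*\min\{2,\|x_j\|\}$.
\end{proof}

Let $I_1,\dots,I_m\subset\cV$ be disjoint blocks of $P_k$ with $t=0$. The \emph{test state} of configurations $a^1,\dots,a^m$ has the entry $\bar x_{\sigma(I_i,j,a^i_j)}$ at $j\in I_i$ and is zero elsewhere. We say that $V$ has \emph{gap} $\eta_k$ for $P_k$ if, for all such blocks, its value at the test states is
\begin{equation}\label{eq:gap}
\mathrm{const}-\eta_k\,\#\{i\in[m]\mid a^i\text{ is accepted}\},
\end{equation}
where the constant does not depend on the configurations. The decay forces $\eta_k$ to be small, but a large network has room for many blocks.

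\begin{lemma}\label{lem:pack}
For $1\le l\le R$, the set $\cV$ contains at least $s/b(l)^3$ disjoint translates of $B_l$. Consequently, given $C_1$, every sufficiently small constant $c$ has the following property. If $l=\lfloor cL\rfloor$, $Q_k\subset B_{2l}$, and $\eta_k\ge e^{-C_1l}$, then the blocks can be chosen such that $m\eta_k\ge8\eps$.
\end{lemma}
\begin{proof}
The function $b$ is submultiplicative on the integers, so $b(R-l)\ge s/b(l)$. Choose centers in $B_{R-l}$ greedily, at mutual distance more than $2l$. Each choice excludes at most $b(2l)\le b(l)^2$ points. For the second claim, $L\le CR$ gives $2l\le R$ for small $c$. Then $m\eta_k\ge se^{-Cl}\ge se^{-L/2}=\eps e^{L/2}\ge8\eps$.
\end{proof}

\section{Undiscounted Problems}\label{sec:undisc}
Example~\ref{ex:prog}(i) accepts an arbitrary set, but its second alphabet is huge. Smoothness of the cost then permits only a tiny reward per step. Without discounting, this reward can be collected over a long time. The resulting gap depends only on the first alphabet.

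In this section, node $j$ has the state $(x_j,y_j)\in\R^2$. Test states have $y_j=1$ on their blocks and $y_j=0$ elsewhere.

\begin{proposition}\label{prop:undisc}
Let $T_k=1$ for all $k$. There is a translation-invariant OCP with $\beta=1$, $\mathcal C^\nu$-data, and $\ell_j\ge0$ that satisfies Assumption~\ref{ass} and has a gap $\eta_k\ge\rho_kM_{k,0}^{-C}$ for every $P_k$.
\end{proposition}
\begin{proof}
Put $\alpha_k=\rho_kM_{k,0}^{-C_0}$ and $\tau_k=M_k^{-C_0}$, and let $r_I^2=\alpha_k\tau_k/16$ for blocks with $t=0$. Summing over these blocks, define
\[
\alpha(x_j)=\sum_{I\ni j}\alpha_k\chi_{I,j},\qquad\tau(x_j)=\sum_{I\ni j}\tau_k\chi_{I,j}.
\]
Both functions are $\mathcal C^\nu$ for large $C_0$. They have the same zeros, and $r^2=\alpha\tau/16$. Fix a smooth $\vartheta\colon\R\to[0,1]$ with support in $(1/4,2)$ and $\vartheta=1$ on $[1/2,1]$. With $\theta_j=\vartheta(y_j)$, the dynamics and costs are
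\[
x_j^+=x_j,\qquad y_j^+=(1-\tau(x_j))y_j,\qquad
\ell_j=e_j+\alpha(x_j)\big(y_j^2-(y_j^+)^2\big).
\]
The last term is at least $\alpha(x_j)\tau(x_j)y_j^2$, which is at least $r(x_j)^2$ if $\theta_j>0$. So $\ell_j\ge0$ by \eqref{eq:pos}.

The controls can be optimized separately at each time. There are no losing configurations at time $1$, so Lemma~\ref{lem:gadget} gives $\min_{v,\lambda}\sum_je_j=-\sum_Ir_I^2G_I(x,\theta)$. If $r_I^2G_I\neq0$, then $\tau(x_j)=\tau_k$ on $I$. The last term of $\ell_j$ telescopes in time. Hence
\[
V(x,y)=\sum_j\alpha(x_j)y_j^2-\sum_I\phi_I(x,y),\qquad
\phi_I=r_I^2\sum_{q=0}^\infty G_I\Big(x,\big(\vartheta((1-\tau_k)^qy_j)\big)_j\Big).
\]
The $q$-th summand vanishes unless $(1-\tau_k)^qy_j\in\operatorname{supp}\vartheta$ for all $j\in I$. Every point therefore has a neighborhood on which at most $1+(\log8)/\tau_k\le4/\tau_k$ summands are nonzero. By \eqref{eq:G}, each summand has $\|\cdot\|_*\le M_{k,0}^C$, uniformly in $q$. Thus $\|\phi_I\|_*\le\alpha_kM_{k,0}^C\le\rho_k/M_{k,0}$ for large $C_0$, and Lemma~\ref{lem:decay} applies.

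At a test state, the first sum in $V$ does not depend on the configurations. The function $\phi_I$ vanishes unless $I=I_i$ with $a^i$ accepted, and it then takes a value $\eta_k$ that depends only on $k$. The summands with $q\le1/(2\tau_k)$ equal $|Q_k|$. So $\eta_k\ge r_I^2|Q_k|/(2\tau_k)\ge\alpha_k/16$.
\end{proof}

\begin{theorem}\label{thm:undisc}
For every $\Gamma$, $\rho$, and $\nu$, there is a translation-invariant OCP with $\beta=1$, $\mathcal C^\nu$-data, and nonnegative costs that satisfies Assumption~\ref{ass} and has the following property. For all large $R$ and all $\eps$ as in \eqref{eq:range}, every ReLU network $\Phi$ with $\|V-\Phi\|_\Omega\le\eps$ has at least
\[
\exp\big(cL\,b(cL)\big)
\]
neurons, regardless of its depth and its weights.
\end{theorem}
\begin{proof}
Let $P_l$ be the program of Example~\ref{ex:prog}(i) with $Q_l=B_l$, $\Sigma_{l,0}=\{0,1\}^l$, and a set $S_l$ still to be chosen. Put $N=l\,b(l)$. The centers $\bar x_\sigma$ turn the $2^N$ initial configurations into $2^N$ points of $\R^{Q_l}$, which do not depend on the sets $S_l$.

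We use the following bound of Goldberg and Jerrum \cite{GJ}. If membership in a family of sets with $p$ real parameters can be decided with $q$ arithmetic operations and comparisons, then the family has VC-dimension $O(pq)$. Every ReLU network on $\R^{Q_l}$ with at most $W$ neurons is an instance of the complete acyclic architecture, for which $p,q=O((W+N)^2)$. The sets on which these networks are negative thus have VC-dimension $O((W+N)^4)$. For $W=\lfloor2^{N/5}\rfloor$ and large $l$, this is less than $2^N$. Hence we can choose $S_l$ such that no network with at most $W$ neurons is negative exactly at those of the $2^N$ points that belong to $S_l$. For small $l$, choose $S_l$ arbitrarily.

Apply Proposition~\ref{prop:undisc}. Since $M_{l,0}\le e^{Cl}$ and $\rho_l\ge\rho^{2l}$, the gaps satisfy $\eta_l\ge e^{-Cl}$. Take $l=\lfloor cL\rfloor$ and blocks with $m\eta_l\ge8\eps$ from Lemma~\ref{lem:pack}. In $\Phi$, identify the corresponding inputs $x_j$ of the $m$ blocks, and fix all other inputs as in a test state. This gives a network on $\R^{Q_l}$ with no additional neurons. By \eqref{eq:gap}, after a shift of its output it is negative exactly at the points of $S_l$. So $\Phi$ has more than $2^{l\,b(l)/5}$ neurons.
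\end{proof}

Theorem~\ref{thm:undisc} matches Proposition~\ref{prop:upper}. In the worst case, no ReLU architecture improves on the separable construction by more than the constants in \eqref{eq:count}.

\begin{remark}\label{rem:weighted}
Suppose that only $|V(x)-\Phi(x)|\le\eps\|x\|^2$ is required on $\Omega$, as in \cite{SSKG}, where $\eps\ge e^{-R}$ is small. Test states with $m=1$ have squared norm at most $2b(l)$, and $\eta_l\ge16b(l)\eps$ for $l=\lfloor c\log(1/\eps)\rfloor$. The proof above then gives the same bound with $L=\log(1/\eps)$. The weighted error removes $s$ from the exponent, but the dependence on $1/\eps$ remains superpolynomial.
\end{remark}

\section{Discounted Problems}\label{sec:disc}
We now fix $\beta\in(0,1)$ and use scalar states with the decoupled linear dynamics
\begin{equation}\label{eq:lin}
x_j(t+1)=v_j(t),\qquad u_j=(v_j,\lambda_j).
\end{equation}
The controller may abandon a computation at any time, at a price. We let this price grow by the factor $1/\beta$ per step, so that postponing the failure of a losing configuration gains nothing.

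\begin{proposition}\label{prop:disc}
For every sequence of programs, there is a translation-invariant OCP with the dynamics \eqref{eq:lin} and $\mathcal C^\nu$-costs $\ell_j\ge0$ that satisfies Assumption~\ref{ass} and has a gap $\eta_k\ge\rho_k\beta^{T_k}M_k^{-C}$ for every $P_k$. The stage cost $\sum_j\ell_j$ vanishes only at $(x,u)=0$.
\end{proposition}
\begin{proof}
Take $\theta=\one$ and omit it from the notation. For $t<T_k$ put $r_I^2=\rho_k\beta^{T_k-t}M_k^{-C_0}$. Fix a smooth $q\colon\R\to[0,1]$ that vanishes only at $0$ and equals $1$ outside $(-1/2,1/2)$. Set
\[
\ell_j=e_j+r(x_j)^2+q(x_j)+q(v_j)-(1+\beta)q(x_j)q(v_j).
\]
By \eqref{eq:pos}, we have $\ell_j\ge(\lambda_j^2-r(x_j))^2+\frac{1-\beta}2(q(x_j)+q(v_j))$. This proves the assertions about the sign of the costs. We claim that $V$ equals
\[
\widetilde V(x)=\sum_jq(x_j)+U(x),\qquad U(x)=\sum_jr(x_j)^2-\sum_Ir_I^2G_I(x).
\]
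By Lemma~\ref{lem:gadget}(i),
\begin{equation}\label{eq:bell}
\begin{split}
\min_\lambda\sum_j\ell_j+\beta\widetilde V(v)-\widetilde V(x)
={}&\sum_Ir_I^2\big(G_I(x)-F_I(x,v)\big)+\beta U(v)\\
&+(1+\beta)\sum_jq(v_j)\big(1-q(x_j)\big).
\end{split}
\end{equation}
The blocks on which $v$ shows a configuration are disjoint, and $r(v_j)=r_I$ on each of them. With \eqref{eq:G}, this yields
\begin{equation}\label{eq:U}
U(v)\ge\sum_{I:\ v\text{ shows a losing configuration on }I}r_I^2|Q_k|.
\end{equation}
Suppose that $I$ contributes a negative term to the first sum on the right of \eqref{eq:bell}. By Lemma~\ref{lem:gadget}(ii), $v$ shows a losing configuration on $I^+$. Then $t+1<T_k$, so $\beta r_{I^+}^2=r_I^2$. The negative term is at least $-r_I^2|Q_k|$, and it is compensated by $\beta$ times the term of $I^+$ in \eqref{eq:U}. As $I\mapsto I^+$ is injective, \eqref{eq:bell} is nonnegative for every $v$.

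For $v=v^*(x)$, the first sum vanishes by Lemma~\ref{lem:gadget}(iii). The last sum vanishes because $v_j^*\ne0$ implies $x_j\ge1/2$. Every nonzero entry of $v^*$ lies in a block $I^+$ with $G_{I^+}(v^*)=|Q_k|$, so $U(v^*)=0$ as well. Thus the bounded function $\widetilde V$ solves the Bellman equation, with the minimum attained. Iterating this equation and using $\beta<1$ gives $V=\widetilde V$.

By \eqref{eq:G}, the functions $\phi_I=r_I^2G_I$ satisfy the hypotheses of Lemma~\ref{lem:decay} for large $C_0$. The formula for $V$ gives \eqref{eq:gap} with $\eta_k=|Q_k|\rho_k\beta^{T_k}M_k^{-C_0}$.
\end{proof}

The bound for deep networks involves two further notions. First, consider formulas $\varphi(\xi,\zeta)$ in conjunctive normal form with at most $N$ variables, at most three literals per clause, and at most three occurrences of each variable. Let $\Hc(N)$ be the largest Boolean circuit complexity of a function $\xi\mapsto[\exists\zeta\colon\varphi(\xi,\zeta)]$. Every nondeterministic circuit can be written in this form with linearly many variables, by introducing a variable per gate and splitting occurrences as in \cite{Tovey}. So $\Hc$ measures the cost of removing nondeterminism from circuits.

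Second, fix a constant $K$ and nonempty sets
\begin{equation}\label{eq:doubling}
A_l\subset B_l\quad\text{with}\quad|A_l^{-1}A_l|\le K|A_l|,\qquad l\ge1.
\end{equation}
Single points always qualify, and on $\Z^D$ one can take $A_l=B_l$.

\begin{theorem}\label{thm:disc}
For every $\Gamma$, $\rho$, $\nu$, $\beta<1$, and $(A_l)$ as in \eqref{eq:doubling}, there is one OCP as in Proposition~\ref{prop:disc} with the following three properties. In (b) and (c), $R$ is large and $\eps$ is as in \eqref{eq:range}.
\begin{enumerate}
\item[(a)] Let $1\le l\le R$. If $\Psi$ is a finite sum of functions that each depend on fewer than $b(l)$ coordinates, then $\|V-\Psi\|_\Omega\ge s\rho^{2l}b(l)^{-C}$.
\item[(b)] Let $\Phi$ be a shallow network with any $1$-Lipschitz activation, at most $W$ neurons, and weights of modulus at most $W$. If $\|V-\Phi\|_\Omega\le\eps$, then $W\ge\exp(cL\,b(cL))$.
\item[(c)] Let $\Phi$ be a ReLU network of any depth with at most $W$ neurons and weights of modulus at most $2^W$. If $\|V-\Phi\|_\Omega\le\eps$, then $W\ge e^{-L}\,\Hc(l|A_l|)^c$, where $l=\lfloor cL\rfloor$.
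\end{enumerate}
\end{theorem}
\begin{proof}
For each $l\ge1$ we specify three programs, with indices $k=3l-2$, $3l-1$, and $3l$. We apply Proposition~\ref{prop:disc} once, to the whole sequence.

(a) Use Example~\ref{ex:prog}(ii) with $Q_k=B_l$, $\Sigma_{k,0}=\{0,1\}$, and $h_z(a)=a_z$. Then $M_k\le b(l)^C$ and $\eta_k\ge\rho^{2l}b(l)^{-C}$. Choose $m\ge s/b(l)^3$ disjoint blocks. Consider two random test states with independent configurations $a^i$. In the first, these are uniform among the words of even parity, and in the second among those of odd parity. A set of fewer than $b(l)$ coordinates misses a node of every block, so it has the same distribution in both cases. Hence the two expectations of $\Psi$ agree. Those of $V$ differ by $m\eta_k$, and so $\|V-\Psi\|_\Omega\ge m\eta_k/2$.

(b) Let $Q_k=B_l$ and $\Sigma_{k,0}=\{0,1\}^l$. A maximal matching in $Q_k$ has at least $(b(l)-1)/(2\Delta)$ edges. Orient them, and use Example~\ref{ex:prog}(ii) with $h_z(a)=a_z^\top a_{z'}\bmod2$ for each matching edge $(z,z')$ and $h_z=0$ at all other nodes. Then $\eta_k\ge e^{-Cl}$. Take $l=\lfloor cL\rfloor$ and blocks with $m\eta_k\ge8\eps$.

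Put the same configuration on all blocks, with fixed letters at the unmatched nodes. Let $\xi,\xi'\in\{0,1\}^N$ collect the letters at the tails and at the heads of the matching edges, so that $N\ge cl\,b(l)$. At these test states,
\[
V=\mathrm{const}-\tfrac12m\eta_k(-1)^{\xi^\top\xi'}.
\]
Let $\xi,\xi'$ be independent and uniform, and put $Y=(-1)^{\xi^\top\xi'}1_{\{\xi'\ne0\}}$. Then $Y$ is orthogonal to all functions of $\xi'$. It follows that $|\E[YV]|\ge m\eta_k/4$ and $|\E[Y\Phi]|\ge\eps$.

The matrix $((-1)^{\xi^\top\xi'})$ has spectral norm $2^{N/2}$. Hence $|\E[Yh_1(\xi)h_2(\xi')]|\le2^{-N/2}$ whenever $|h_1|,|h_2|\le1$. A hidden neuron with activation $h$ computes $h(w(\xi)+w'(\xi'))$ for some functions $w,w'$ with $|w|\le sW$. This equals
\[
h(-sW+w'(\xi'))+\int_{-sW}^{sW}1_{\{\tau\le w(\xi)\}}\,h'(\tau+w'(\xi'))\,d\tau .
\]
Its correlation with $Y$ is therefore at most $2sW2^{-N/2}$ in modulus. Summing over the neurons gives $\eps\le2sW^32^{-N/2}$, that is, $W^3\ge2^{N/2-1}e^{-L}$. The claim follows since $N\ge cl\,b(l)\ge cL^2$.

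(c) Let $A=A_l$ and $N=l|A|$, and let $\varphi$ attain $\Hc(N)$. We lay out $\varphi$ on the \emph{cells} $(z,t)$ of $B_{2l}\times\{0,\dots,l\}$. Give each variable a \emph{home} in $A$, with at most $l$ variables per node. For each $g\in A^{-1}A$, fix a shortest path from the identity to $g$. For $p,p'\in A$, the \emph{route} from $p$ to $p'$ is the translate by $p$ of the path of $p^{-1}p'$. It has at most $2l+1$ nodes and stays in $B_{2l}$. A given node lies on at most $(2l+1)K|A|$ routes, because $p^{-1}p'$ and the position of that node on the route determine $(p,p')$.

Assign to each clause an independent uniform cell $(p',t)\in A\times[l]$. In layer $t$, join the homes of its variables to $p'$ by routes. Let $X$ be the number of clauses whose routes use a given cell. Each home carries at most $3l$ occurrences of variables, so
\[
\E X\le\frac{3l\,(2l+1)K|A|}{l|A|}\le9Kl.
\]
As $X$ is a sum of independent indicators, $\E2^X\le e^{9Kl}$. There are at most $e^{Cl}$ cells. By Markov's inequality and a union bound, some assignment has $X\le Cl$ in every cell, with a larger $C$.

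The \emph{wire} of a variable consists of its routes and of the cells above its home in the layers $1,\dots,l$. For the variables $\xi$ it also includes the home cell in layer $0$. Wires are connected, and each cell meets at most $Cl$ of them. Define a program with $Q_k=B_{2l}$, $T_k=l$, and alphabets $\{0,1\}^{\lceil Cl\rceil}$, in which a cell stores one bit for each of its wires and unused bits are ignored. The rules require that adjacent cells of a wire store the same bit for it, and that each clause is satisfied in its cell. The initial configuration that stores $\xi$ is accepted if and only if $\exists\zeta\colon\varphi(\xi,\zeta)$. Since $M_k\le e^{Cl}$, we have $\eta_k\ge e^{-Cl}$.

Take $l=\lfloor cL\rfloor$ and blocks with $m\eta_k\ge8\eps$, and store the same $\xi$ on every block. By \eqref{eq:gap}, comparing $\Phi$ with a fixed threshold decides acceptance, with a margin of $3\eps$. Each neuron increases the largest value, and the largest rounding error, by a factor of at most $C(W+s)2^W$. Fixed-point arithmetic with $(WL)^C$ bits therefore evaluates $\Phi$ to accuracy $\eps$. Each coordinate of the test state depends on at most $l$ bits of $\xi$ and can be read from a table. This yields a Boolean circuit of size $(We^L)^C$, and so $\Hc(N)\le(We^L)^C$.
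\end{proof}

Part (c) is unconditional as stated, but lower bounds on $\Hc$ are conjectural. The next proposition shows that this cannot be helped. It covers the problem above, whose optimal controls satisfy $v_j\in[0,1]$ and $|\lambda_j|\le1$. Indeed, a maximizer in the definition of $F_k$ has $\|\lambda\|^2\le2|Q_k|$ for $p\in[0,1]^{Q_k}$, and $2r_I|Q_k|\le1$.

\begin{proposition}\label{prop:np}
Let $\beta<1$ and restrict the controls to $[-1,1]^2$. Suppose that $\Omega$ is invariant and that the $f_j$ and $\ell_j$ are bounded and Lipschitz on these sets, uniformly in $j$ and $R$. If $\mathrm{NP}\subset\mathrm{P/poly}$, then $V$ is approximated to accuracy $\eps$ on $\Omega$ by a ReLU network whose number of neurons and whose weights are at most $(s/\eps)^C$.
\end{proposition}
\begin{proof}
Truncating the horizon after $CL$ steps costs at most $\eps/2$. Over this horizon, perturbations are amplified by at most $e^{CL}$. Hence we may also round the initial state, the later states, the controls, and the costs to a dyadic grid of some mesh $h\ge e^{-CL}$, with total error at most $\eps$. The rounded $f_j$ and $\ell_j$ are tables of size $e^{CL}$. Given these tables and an initial grid point, deciding whether the rounded value lies below a threshold is a problem in NP. By the hypothesis and binary search, a circuit of size $e^{CL}$ computes the rounded value. A ReLU network simulates this circuit on Boolean inputs.

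To pass to real inputs we use a median, cf.\ \cite{Siegel}. For $i=0,\dots,2n$, shift each coordinate by $ih/(2n+1)$ and round it down to the grid. The resulting bits are step functions of one variable with $O(1/h)$ jumps. Replace each jump by a ramp of width $h/(4n+2)$. Each coordinate lies on a ramp for at most one $i$. So at least $n+1$ of the $2n+1$ copies of the circuit return $V(x)$ up to $\eps$, and so does their median. The median is computed by a sorting network of minima and maxima.
\end{proof}

\begin{remark}\label{rem:eth}
The nonuniform exponential time hypothesis (ETH) states that, for some $\kappa>0$, 3-SAT in $q$ variables has no circuits of size $O(2^{\kappa q})$. It implies that
\begin{equation}\label{eq:eth}
\log\Hc(N)\ge cN/\log N\quad\text{for infinitely many }N.
\end{equation}
The argument is in the spirit of \cite{FJ}. For every $\kappa>0$, the sparsification lemma \cite{IPZ} writes a 3-CNF, in time $2^{\kappa q}q^{O(1)}$, as a disjunction of at most $2^{\kappa q}$ 3-CNFs with $O(q)$ clauses. Each of them can be programmed in polynomial time into one universal circuit of size $O(q\log q)$ \cite{Valiant}. Take the program bits as $\xi$. If $\log\Hc(N)=o(N/\log N)$, we obtain circuits of size $2^{O(\kappa q)}$ for 3-SAT for every $\kappa>0$, which contradicts the hypothesis.
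\end{remark}

\section{Examples}\label{sec:ex}
\subsection{Chains and Lattices}
For $\Gamma=\Z$, the graph $\mathcal G$ is the sequential graph studied in \cite{SSGK}. Let $E_d$ be the best uniform error on $\Omega$ among all sums of functions of at most $d$ coordinates. For the problem of Theorem~\ref{thm:disc},
\[
s\rho^d(d+2)^{-C}\le E_d\le s\rho^d,\qquad1\le d<s.
\]
The upper bound is \eqref{eq:source} with $l=d-1$, since $\Psi_l^j$ depends only on $x_j,\dots,x_{j+l}$. The lower bound is Theorem~\ref{thm:disc}(a) with $l=\lceil d/2\rceil$. Thus neither the factor $s$ nor the rate $\rho$ can be improved by other coordinate sets or by more summands.

On $\Z^D$ we have $b(l)\asymp l^D$. By Proposition~\ref{prop:upper} and Theorem~\ref{thm:undisc}, the smallest ReLU network for the undiscounted problem has
\[
\exp\big(\Theta(\log^{D+1}(s/\eps))\big)
\]
neurons. The same order holds for the discounted problem and the shallow ReLU networks of Theorem~\ref{thm:disc}(b).

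For the deep networks of Theorem~\ref{thm:disc}(c), take $A_l=B_l$ and $\eps=1$. The function $\Hc$ is nondecreasing, and $l|A_l|\asymp\log^{D+1}s$ grows by a bounded factor from one $R$ to the next. Under the nonuniform ETH, \eqref{eq:eth} therefore gives
\[
\log W\ge c\,\frac{\log^{D+1}s}{\log\log s}\quad\text{for infinitely many }R.
\]
Under the stronger hypothesis that $\Hc(N)\ge2^{cN}$ for all large $N$, the denominator disappears and the bound holds for all large $R$.

\subsection{Graphs of Exponential Growth}
Suppose that $b(l)\ge e^{cl}$, as on a regular tree of degree at least three. Theorem~\ref{thm:undisc} then requires $\exp(s^c)$ neurons for error one. For the discounted problem, Theorem~\ref{thm:disc}(a) shows that a separable approximation with error one needs a summand with at least $s^c$ variables. Both statements hold for every fixed $\rho$, including rates $\rho<1/\Delta$ at which the sensitivities are summable over the graph.

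For deep networks and the discounted problem, consider the lamplighter group $\Z_2\wr\Z$ with its Cayley graph of degree three. The lamp configurations on $\lfloor l/3\rfloor$ consecutive sites starting at the origin form a subgroup $A_l\subset B_l$ of order $2^{\lfloor l/3\rfloor}$. So \eqref{eq:doubling} holds with $K=1$. Under the nonuniform ETH, Theorem~\ref{thm:disc}(c) gives $W\ge\exp(s^c)$ at error one for infinitely many $R$.

\section{Conclusion}
Under exponentially decaying sensitivity, separable approximation has the optimal worst-case neuron count on balls in every infinite Cayley graph, up to the constants in \eqref{eq:count}, and this count is never polynomial. For discounted problems the obstruction persists for separable functions and for shallow networks with bounded weights, and conditionally for deep networks on lattices. Our costs are nonconvex, have finite smoothness, and are partly obtained by existence arguments. We have not treated convex or analytic data, nor continuous time.

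\end{document}
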